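\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\F}{\mathscr F}
\renewcommand{\P}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\M}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\hh}{\mathbf h}
\newcommand{\simplex}{\mathcal S^{d-1}}

\begin{document}

\title[Sharp asymptotics for filtering in strong noise]{Sharp asymptotics for filtering of Markov chains in strong noise}
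\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the filter of an ergodic finite state Markov chain when the observations carry little information. For an arbitrary noise law, the filter is linearized uniformly in time and the minimal mean square error is computed with a remainder of optimal order. The usual mean square scaling in the noise intensity holds if and only if the Fisher information is finite. For Gaussian noise, in discrete and in continuous time, we find the exponential rate at which the MAP estimate loses its advantage over the a priori guess. Under a nondegeneracy condition we find the exact asymptotic of this advantage.
\end{abstract}
\maketitle

\section{Introduction}

Let $X=(X_n)_{n\ge0}$ be a Markov chain on $\{a_1,\dots,a_d\}\subset\Real$, $d\ge2$, with transition matrix $\Lambda=(\lambda_{ij})$ and initial law $\nu$. We assume throughout that $X$ is ergodic, so that $\Lambda^q$ has positive entries for some $q$. The laws $\nu_n=\Lambda^{*n}\nu$ then converge to the invariant law $\mu$ ($*$ denotes transposition). Given $X$, the observations $Y_1,Y_2,\dots$ are independent, and $Y_n$ has density $g_i$ with respect to a $\sigma$-finite measure $\psi$ when $X_n=a_i$. The conditional law $\pi_n$ of $X_n$ given $\F^Y_n=\sigma\{Y_1,\dots,Y_n\}$ is a point of the simplex $\simplex$, and
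\begin{equation}\label{filt}
\pi_n=\frac{G(Y_n)\Lambda^*\pi_{n-1}}{|G(Y_n)\Lambda^*\pi_{n-1}|},\qquad \pi_0=\nu,
\end{equation}
where $G(y)=\diag(g_1(y),\dots,g_d(y))$ and $|\cdot|$ is the $\ell_1$ norm. Functions of the state are treated as vectors. We write $p(f)=f^*p$ and $\Gamma(p)=\diag(p)-pp^*$.

To describe the steady state, extend $(X,Y)$ to a stationary process on $\mathbb Z$. Let $\pi$ be the conditional law of $X_0$ given $(Y_k)_{k\le0}$, and let $\M_\pi$ be its distribution. The minimal mean square error (MMSE) and the error probability of the maximum a posteriori (MAP) estimate are
$$
\cE=\E\big(X_0-\pi(a)\big)^2,\qquad \cP=1-\E\max_i\pi(i).
$$
By martingale convergence, these are the long time limits of the errors of \eqref{filt} with $\nu=\mu$. The measure $\M_\pi$ is invariant for \eqref{filt}; we do not need it to be the only such measure. Without observations the errors are $\cE^\infty=\Var\,X_0$ and $\cP^\infty=1-\max_i\mu_i$.

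Explicit formulas for $\cE$ and $\cP$ exist only in special cases. For slowly switching chains their asymptotics were found by Khasminskii and Zeitouni \cite{KZ} and Golubev \cite{Gol}. The opposite regime,
\begin{equation}\label{Y}
Y^\sigma_n=h(X_n)+\sigma\xi_n,\qquad \sigma\to\infty,
\end{equation}
with i.i.d.\ noise $\xi$ independent of $X$, was treated by Chigansky \cite{Ch}. If $\xi_1$ has a bounded density $g$ with two bounded continuous derivatives, he showed that $\sigma(\pi_n^\sigma-\nu_n)$ converges almost surely, for each fixed $n$, to the solution of
\begin{equation}\label{Zeq}
Z_n=\Lambda^*Z_{n-1}-\Gamma(\nu_n)h\,\frac{g'}{g}(\xi_n),\qquad Z_0=0 .
\end{equation}
Assuming also that $g>0$ and that certain envelopes of $g'/g$ and $g''/g$ are square integrable, he found the limit of $\sigma^2(\cE^\infty-\cE^\sigma)$. For Gaussian noise he found the limit law of $\sigma(\pi^\sigma-\mu)$ and the limit of $\sigma(\cP^\infty-\cP^\sigma)$. In the typical case, when $\mu$ has a single largest atom, the last limit is zero, and the result of \cite{Ch} is
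\begin{equation}\label{old}
\cP^\infty-\cP^\sigma=o(\sigma^{-p})\quad\text{for every }p .
\end{equation}
The Gaussian results hold in continuous time too, and were applied to filter stability in \cite{Ch2}. See also \cite{GSV} for the MMSE in strong Gaussian noise. We know of no improvement of \eqref{old} for general chains. For two states in continuous time the density of $\M_\pi^\sigma$ is explicit \cite{W,Ch2}, and the question is elementary.

This paper strengthens the results of \cite{Ch} in two directions. First, we remove the assumptions on the noise. Theorem \ref{thm1} linearizes the filter for every channel, uniformly in time. Theorem \ref{thm2} shows that finite Fisher information is necessary and sufficient for the mean square scaling found in \cite{Ch}. Second, we replace \eqref{old} by the true asymptotic. For Gaussian noise the difference is $e^{-V\sigma^2(1+o(1))}$, with $V$ given by a variational problem (Theorem \ref{thm3}). It is equivalent to $C\sigma^{-3}e^{-V\sigma^2}$ exactly when that problem is nondegenerate (Theorem \ref{thm4}).

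Several of the tools are classical. The link between Fisher information and differentiability of $\sqrt g$ is due to H\'ajek and Le Cam (see \cite{vdV}). The use of Birkhoff's contraction in filtering follows Atar and Zeitouni \cite{AZ}, and the pathwise form of the filter goes back to Clark \cite{Cl}. For the Laplace method on Gaussian spaces, including the reduction of a degenerate minimum to finitely many dimensions, see Ellis and Rosen \cite{ER}, Piterbarg and Fatalov \cite{PF} and Fatalov \cite{Fa}. We prove the version needed here. Large deviation bounds alone do not determine $V$, because they may fail to match (Example \ref{ex2}).

Section \ref{sec2} contains the statements. Their proofs occupy Sections \ref{sec3} and \ref{sec4}.

\section{Main results}\label{sec2}

\subsection{Discrete time}
We measure the strength of the channel and the memory of the chain by
$$
\delta^2=\max_{i,j}\int\big(\sqrt{g_i}-\sqrt{g_j}\big)^2d\psi,\qquad \tau=\sum_{k\ge0}\tau_k,
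$$
where $\tau_k\le1$ is the $\ell_1$ operator norm of $\Lambda^{*k}$ on the vectors with zero sum. By ergodicity $\tau<\infty$ and $\underline\nu:=\inf\{\nu_n(i):n\ge1,\ \nu_n(i)>0\}>0$. Put
$$
D(p,y)=\frac{G(y)p}{|G(y)p|}-p,
$$
with $D(p,y)=0$ if $G(y)p=0$.

\begin{thm}\label{thm1}
Let $g_1,\dots,g_d$ be arbitrary densities with $\tau\delta^2\le1$, and let $U_n=\Lambda^*U_{n-1}+D(\nu_n,Y_n)$, $U_0=0$. Then
\begin{equation}\label{lin}
\sup_n\E|\pi_n-\nu_n|^2\le K\tau\delta^2,\qquad
\sup_n\E|\pi_n-\nu_n-U_n|^2\le K\tau^2\delta^4,
\end{equation}
where $K$ depends only on $d$ and $\underline\nu$. In the steady state, with $\underline\nu=\min_i\mu_i$, the same bounds hold for $\pi-\mu$ and $U=\sum_{k\ge0}\Lambda^{*k}D(\mu,Y_{-k})$, and
\begin{equation}\label{add}
\Big|\cE^\infty-\cE-\sum_{k\ge0}\Var\,\E(X_0|Y_{-k})\Big|\le K\tau^2\delta^4\max_ia_i^2 .
\end{equation}
\end{thm}

Thus, to first order, the gains from the individual observations add up.

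\begin{rem}
Jensen's inequality gives $\E|\pi-\mu|^2\ge\E|D(\mu,Y_0)|^2\ge\delta^2\min_i\mu_i^2$. Hence, for a fixed chain, $U$ is the leading term of $\pi-\mu$ whenever $\delta\to0$. In the model \eqref{Y} this happens for every absolutely continuous noise, since translations are continuous in $L^2(\Real)$.
\end{rem}

From now on we consider \eqref{Y} with a nonconstant $h$. Let $I=\int(g')^2/g\,dx$ if $\xi_1$ has an absolutely continuous density $g$, and $I=\infty$ otherwise. Let $\mathcal J=\{i:\mu_i=\max_j\mu_j\}$, and let $c_k=\Cov(X_0,h(X_{-k}))=a^*\Lambda^{*k}\Gamma(\mu)h$.

\begin{thm}\label{thm2}
If $I<\infty$, then for every $\nu$
\begin{equation}\label{unif}
\lim_{\sigma\to\infty}\sup_{n\ge0}\E\big|\sigma(\pi_n^\sigma-\nu_n)-Z_n\big|^2=0,
\end{equation}
and $\sigma(\pi^\sigma-\mu)$ converges in mean square to $Z=-\sum_{k\ge0}\Lambda^{*k}\Gamma(\mu)h\,\frac{g'}{g}(\xi_{-k})$. Moreover,
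\begin{equation}\label{lims}
\sigma^2(\cE^\infty-\cE^\sigma)\to I\sum_{k\ge0}c_k^2,\qquad
\sigma(\cP^\infty-\cP^\sigma)\to\E\max_{j\in\mathcal J}Z(j).
\end{equation}
If $I=\infty$, then $\sigma^2\E|\pi^\sigma-\mu|^2\to\infty$. In this case $\sigma^2(\cE^\infty-\cE^\sigma)\to\infty$ as well, provided some $c_k\ne0$.
\end{thm}

When $I=\infty$, the correct rate can be read from \eqref{add}.

\begin{example}
Let $g(x)=e^{-x}\mathbf 1_{\{x>0\}}$ and $h_1<\dots<h_d$, so that $\delta^2=O(1/\sigma)$. An observation in $(h_j,h_{j+1})$ reveals that $h(X_n)\le h_j$ and, up to an error $O(1/\sigma)$ in the posterior, nothing else. An observation above $h_d$ changes the prior by $O(1/\sigma)$. Therefore
$$
\lim_{\sigma\to\infty}\sigma(\cE^\infty-\cE^\sigma)=\sum_{k\ge0}\sum_{j=1}^{d-1}\frac{h_{j+1}-h_j}{\mu_1+\dots+\mu_j}\,
\Cov\big(X_0,\mathbf 1_{\{h(X_{-k})\le h_j\}}\big)^2 .
$$

Next let $d=2$, let $\xi_1$ be uniform on $[0,1]$, and put $\alpha=\lambda_{11}+\lambda_{22}-1$. Each observation reveals the state with probability $p=|h_1-h_2|/\sigma$ and is useless otherwise. Hence $\cE^\infty-\cE^\sigma=\cE^\infty p/(1-(1-p)\alpha^2)$, while the series in \eqref{add} equals $\cE^\infty p/(1-\alpha^2)$. Here $\delta^2=2p$ and $\tau=1/(1-|\alpha|)$, so the order $\tau^2\delta^4$ in \eqref{add} cannot be improved.
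\end{example}

We turn to \eqref{old}. Let $\xi_1$ be standard Gaussian. Adding a constant to $h$ does not change the filter, so we assume $\mu(h)=0$. Let $H=\ell^2(\mathbb Z_+)$, with norm $|\cdot|_H$. For $u\in H$ and the stationary chain put
$$
L(u)=\sum_{s\ge0}u_sh(X_{-s}),\qquad \Xi(u)=\E e^{L(u)},\qquad d\P_u=\frac{e^{L(u)}}{\Xi(u)}\,d\P .
$$
These are well defined by Lemma \ref{lemL}. Let $\Phi(u)$ be the law of $X_0$ under $\P_u$. When $\mu_1$ is the only largest atom of $\mu$, set $f_i=\mathbf 1_{\{a_i\}}-\mathbf 1_{\{a_1\}}$, $\phi_i(u)=\E_uf_i(X_0)$ and
\begin{equation}\label{V}
V=\inf\big\{\tfrac12|u|_H^2:\ \phi_i(u)\ge0\text{ for some }i\ne1\big\}.
\end{equation}

\begin{thm}\label{thm3}
The measures $\M_\pi^\sigma$ satisfy the large deviation principle with speed $\sigma^2$ and good rate function $p\mapsto\inf\{\frac12|u|_H^2:\Phi(u)=p\}$. If $\mu_1>\mu_i$ for all $i\ne1$, then $0<V<\infty$, the infimum in \eqref{V} is attained, and
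\begin{equation}\label{rate}
\lim_{\sigma\to\infty}\sigma^{-2}\log(\cP^\infty-\cP^\sigma)=-V .
\end{equation}
This exponent is achieved by an estimate that uses a single linear statistic of the observations.
\end{thm}

The factor in front of the exponential depends on the minimizers. Call $(i,u)$ an \emph{extremal pair} if $i\ne1$, $|u|_H^2=2V$ and $\phi_i(u)\ge0$. Then $\phi_i<0$ in the open ball of radius $|u|_H$. Hence $\phi_i(u)=0$ and $\nabla\phi_i(u)$ is a nonnegative multiple of $u$. The pair is \emph{transversal} if $\nabla\phi_i(u)\ne0$. In that case define $\beta>0$ by $u=\beta\nabla\phi_i(u)$, let $\Pi$ be the orthogonal projection on $u^\perp$, and put
$$
\cK(s,s')=\beta\,\E_u\big[f_i(X_0)h(X_{-s})h(X_{-s'})\big],\qquad A=\Pi\cK\Pi .
$$
We shall see that the operator $A$ is of trace class and $A\le\Id$. A transversal pair is \emph{nondegenerate} if $1$ is not an eigenvalue of $A$, and then we set
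\begin{equation}\label{C}
C_{i,u}=\frac{\Xi(u)}{\beta\sqrt{4\pi V\det(\Id-A)}}\exp\Big(-\frac12\sum_{s\ge0}\cK(s,s)\Big).
\end{equation}
Below, $\asymp$ means that the ratio of the two sides stays between positive constants for large $\sigma$.

\begin{thm}\label{thm4}
Assume that $\mu_1>\mu_i$ for all $i\neq1$.
\begin{enumerate}
\item[(a)] If all extremal pairs are nondegenerate, then there are finitely many of them, and for some $C\in(0,\infty)$
$$
\cP^\infty-\cP^\sigma=C\sigma^{-3}e^{-V\sigma^2}(1+o(1)).
$$
If no two of them share the same $u$, then $C=\sum C_{i,u}$.
\item[(b)] If all extremal pairs are transversal but one is degenerate, then
$$
\cP^\infty-\cP^\sigma\asymp\sigma^{\kappa}(\log\sigma)^me^{-V\sigma^2}
$$
with a rational $\kappa>-3$ and an integer $m\ge0$.
\item[(c)] If some extremal pair is not transversal, then $\cP^\infty-\cP^\sigma\ge e^{-V\sigma^2+c\sigma}$ for some $c>0$ and all large $\sigma$.
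\end{enumerate}
Case {\rm(c)} cannot occur if $h_i\ne h_1$ for all $i\ne1$.
\end{thm}

\begin{rem}
Case (a) always holds near a tie. Suppose that $h$ is injective and that $\Lambda$, with $\mu_1$ the only largest atom, approaches an ergodic matrix whose invariant law has several largest atoms. The bounds of Lemma \ref{lemPhi} are uniform along the way. For the indices $i$ that tie with $1$ in the limit, $\phi_i(0)\to0$, while $|\nabla\phi_i(0)|_H\ge|\mu_ih_i-\mu_1h_1|$ stays away from zero. Hence $V\to0$, only these indices occur in extremal pairs, $\beta\to0$ and $\|A\|\to0$.
\end{rem}

\begin{example}\label{ex2}
Case (c) does occur. Let $W_n$ be i.i.d.\ on $\{0,1,2\}$ with probabilities $(p_0,p_1,p_2)=(\frac12,\frac14,\frac14)$, and define $b_j$ by $\sum_jb_jx^j=-(x-e^{1/4})^2/20$. Given $W$, let $W'_n\in\{0,1\}$ be independent, with $W_n'=1$ having probability $(1+b_j/p_j)/2$ when $W_{n-1}=j$. Take $X_n=(W_n,W_n')$ and $h(X_n)=W_n-\E W_n$. All transition probabilities are positive, and the most likely state is $(0,0)$. Under $\P_u$ the variables $W_0$ and $W_0'$ are independent, and
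$$
\P_u(W_0'=1)-\P_u(W_0'=0)=-\frac{(e^{u_1}-e^{1/4})^2}{20\sum_jp_je^{ju_1}} .
$$
So $(0,1)$ ties with $(0,0)$ when $u_1=1/4$, but never overtakes it. Any other state needs $u_0\ge\frac12\log2$ to tie. Thus $V=1/32$ and the extremal pair is not transversal. On the open set where the MAP estimate strictly prefers another state, the infimum of the rate function is $(\log2)^2/8>V$.
\end{example}

\begin{rem}
The tails of the noise matter here. If $\log g$ is uniformly continuous, as for Laplace or Cauchy noise, then \eqref{Dr} and \eqref{mart} below give $|\pi^\sigma-\mu|\to0$ uniformly in the observations. With a single largest atom, $\cP^\sigma=\cP^\infty$ for all large $\sigma$. Exact optimality of such simple rules is studied in \cite{OW}.
\end{rem}

\subsection{Continuous time}
Now let $X$ be a stationary irreducible chain with intensity matrix $\Lambda$, and let
$$
dY_t^\sigma=h(X_t)\,dt+\sigma\,dB_t,\qquad t\in\Real,
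$$
where $B$ is a Brownian motion independent of $X$. As before, $h$ is nonconstant and $\mu(h)=0$. Let $\pi^\sigma$ be the conditional law of $X_0$ given the increments of $Y^\sigma$ on $(-\infty,0]$. Its distribution is the invariant measure of the Wonham filter \cite{W,Ch2}.

\begin{thm}\label{thm5}
Theorems \ref{thm3} and \ref{thm4} hold in continuous time, with $H=L^2(\Real_+)$ and with the sums over $s$ in $L(u)$ and in \eqref{C} replaced by integrals.
\end{thm}

\section{Proofs in discrete time}\label{sec3}

We write $\eps=1/\sigma$. The positive constants $K$ and $c$ may change from line to line and never depend on $\sigma$ or on time.

\subsection{Proof of Theorem \ref{thm1}}
Here $K$ depends only on $d$ and $\underline\nu$. Put $g_p=\sum_ip_ig_i$, $\bar g=\max_ig_i$, $\underline g=\min_ig_i$ and $r=1-\underline g/\bar g$, with $r=0$ where $\bar g=0$. For all $p\in\simplex$,
\begin{equation}\label{Dr}
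|D(p,y)|\le4r(y),\qquad r^2\bar g\le4\sum_{i<j}\big(\sqrt{g_i}-\sqrt{g_j}\big)^2 .
\end{equation}
Indeed, $|D|\le(\bar g-\underline g)/\underline g\le2r$ if $r\le1/2$, and $|D|\le2$ always. The second bound follows from $\bar g-\underline g\le2\sqrt{\bar g}\,(\sqrt{\bar g}-\sqrt{\underline g})$. In particular $\int r^2\bar g\,d\psi\le K\delta^2$.

Fix $n\ge1$, let $S$ be the support of $\nu_n$, and let $\bar g_S=\max_{i\in S}g_i$. Let $p$ be supported in $S$. If $\bar g_S(y)=0$, then $D(p,y)=0$. Otherwise, for $i\in S$,
$$
D_i(p,y)=\frac{p_i\sum_{j\in S}p_j(g_i-g_j)/\bar g_S}{\sum_{j\in S}p_jg_j/\bar g_S}.
$$
The numerator is a polynomial in $p$ with coefficients bounded by $r$. The denominator is a linear form with coefficients in $[0,1]$, and it is at least $\underline\nu/2$ when $|p-\nu_n|\le\underline\nu/2$. On this set the first two derivatives of $D$ in $p$ are therefore bounded by $Kr$. Using \eqref{Dr} outside this set, we get
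\begin{equation}\label{Lip}
|D(p,y)-D(\nu_n,y)|\le Kr(y)|p-\nu_n|\quad\text{for all $p$ supported in $S$.}
\end{equation}

Let $p_n=\Lambda^*\pi_{n-1}$. Since $\E p_n=\nu_n$, it is almost surely supported in $S$. Given $\F^Y_{n-1}$, the observation $Y_n$ has density $g_{p_n}\le\bar g$, and $\int D(p,y)g_p\,d\psi=0$ for every $p$. Thus
\begin{equation}\label{mart}
\pi_n-\nu_n=\sum_{k=1}^n\Lambda^{*(n-k)}D(p_k,Y_k)
\end{equation}
is a sum of martingale differences. For any martingale differences $m_k\in\Real^d$ whose entries sum to zero, orthogonality gives
\begin{equation}\label{orth}
\E\Big|\sum_{k=1}^n\Lambda^{*(n-k)}m_k\Big|^2\le d\,\tau\max_{k\le n}\E|m_k|^2 .
\end{equation}
Together with \eqref{Dr}, this proves the first bound in \eqref{lin}.

Next, $\pi_n-\nu_n-U_n=\sum_k\Lambda^{*(n-k)}\theta_k$, where $\theta_k=D(p_k,Y_k)-D(\nu_k,Y_k)$. By \eqref{Lip}, $\E|\theta_k|^2\le K\delta^2\E|p_k-\nu_k|^2\le K\tau\delta^4$. Since $|g_p-g_{p'}|\le|p-p'|\,r\bar g$, we also have
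$$
\big|\E(\theta_k|\F^Y_{k-1})\big|=\Big|\int D(\nu_k,y)(g_{p_k}-g_{\nu_k})\,d\psi\Big|\le K\delta^2|p_k-\nu_k| .
$$
Apply \eqref{orth} to the conditionally centered $\theta_k$, and Minkowski's inequality to their conditional means. This gives
$$
\big(\E|\pi_n-\nu_n-U_n|^2\big)^{1/2}\le K\tau\delta^2+K(\tau\delta^2)^{3/2},
$$
and \eqref{lin} follows. For the steady state, take $\nu=\mu$, shift time by $n$ and let $n\to\infty$.

To prove \eqref{add}, assume $\max_i|a_i|=1$ and $\nu=\mu$, and put
$$
F_k(p)=\int\big(a^*\Lambda^{*k}D(p,y)\big)^2g_p\,d\psi .
$$
Then $F_k(\mu)=\Var\,\E(X_0|Y_{-k})$, and $\Var\,\pi_n(a)=\sum_{k<n}\E F_k(p_{n-k})$ by \eqref{mart}. The bounds on $D$ show that $F_k\le K\tau_k^2\delta^2$ on $\simplex$, and that its first two derivatives obey the same bound when $|p-\mu|\le\underline\nu/2$. Hence, for all $p\in\simplex$,
$$
|F_k(p)-F_k(\mu)-F_k'(\mu)(p-\mu)|\le K\tau_k^2\delta^2|p-\mu|^2 .
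$$
Since $\E p_{n-k}=\mu$, we get $|\E F_k(p_{n-k})-F_k(\mu)|\le K\tau_k^2\tau\delta^4$. Sum over $k$ and use $\Var\,\pi_n(a)\to\cE^\infty-\cE$. \qed

\subsection{Proof of Theorem \ref{thm2}}
Suppose $I<\infty$. Then $\sqrt g$ has a weak derivative in $L^2(\Real)$, so its difference quotients converge in $L^2(\Real)$. After dividing the observations by $\sigma$, we have $g_i(y)=g(y-\eps h_i)$, and so $\delta^2\le K\eps^2$. Put
$$
R_l^\sigma(x)=\sup_{p\in\simplex}\Big|\sigma D(p,x+\eps h_l)+\Gamma(p)h\,\frac{g'}{g}(x)\Big| .
$$
If $g$ is positive and differentiable at $x$, then $g_i(x+\eps h_l)=g(x)+\eps(h_l-h_i)g'(x)+o(\eps)$, and therefore $R_l^\sigma(x)\to0$. Since $g(x)\le\bar g(x+\eps h_l)$, the bounds \eqref{Dr} give
$$
R_l^\sigma(x)^2g(x)\le K\sigma^2\sum_{i<j}\big(\sqrt{g_i}-\sqrt{g_j}\big)^2(x+\eps h_l)+K\frac{g'(x)^2}{g(x)} .
$$
The right hand side converges in $L^1(\Real)$. By the generalized dominated convergence theorem, $\E R_l^\sigma(\xi_1)^2\to0$. Minkowski's inequality now yields
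$$
\sup_n\E|\sigma U_n-Z_n|^2\le\tau^2\max_l\E R_l^\sigma(\xi_1)^2\to0,
$$
and the same bound holds for $\sigma U-Z$. With Theorem \ref{thm1}, this proves \eqref{unif} and its stationary version.

The first limit in \eqref{lims} follows because the variables $(g'/g)(\xi_k)$ are independent, with mean $0$ and variance $I$. For the second, write
$$
\sigma(\cP^\infty-\cP^\sigma)=\E\max_i\Big(\sigma\big(\pi^\sigma(i)-\mu_i\big)-\sigma\big(\max_j\mu_j-\mu_i\big)\Big).
$$
Replacing $\sigma(\pi^\sigma-\mu)$ by $Z$ changes this by $o(1)$, and dominated convergence applies.

For the converse we use Huber's theorem \cite{Hu}: for every law of $\xi_1$, the number $I\in(0,\infty]$ is the supremum of $(\E\varphi'(\xi_1))^2/\E\varphi^2(\xi_1)$ over $\varphi\in C_c^1(\Real)$ with $\E\varphi^2(\xi_1)>0$. If $\mu(f)=0$, the Cauchy--Schwarz inequality gives, for any such $\varphi$,
$$
\sigma^2\E\,\pi^\sigma(f)^2\ge\frac{\big(\sigma\E f(X_0)\varphi(\xi_{-k}+\eps h(X_{-k}))\big)^2}{\E\varphi^2(\xi_{-k}+\eps h(X_{-k}))}
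\to\big(\E f(X_0)h(X_{-k})\big)^2\,\frac{(\E\varphi'(\xi_1))^2}{\E\varphi^2(\xi_1)} .
$$
It remains to take $f=h-\mu(h)$ with $k=0$, and $f=a-\mu(a)$ with $c_k\ne0$. \qed

\begin{rem}
Induction in \eqref{mart}, using only the pointwise convergence of $R_l^\sigma$, also gives $\sigma(\pi_n^\sigma-\nu_n)\to Z_n$ almost surely for fixed $n$. This requires only that $g$ be differentiable almost everywhere.
\end{rem}

\subsection{Proof of Theorem \ref{thm3}}\label{s33}
We first represent the stationary filter as a smooth function of a Gaussian vector in a Banach space.

\begin{lem}\label{lemL}
The series $L(u)$ converges in mean square, and $\Xi(u)\le e^{K|u|_H^2}$. The maps $\Xi$ and $\Phi$ are real analytic on $H$.
\end{lem}

\begin{proof}
Let $u$ have bounded support, and let $\F_k=\sigma\{X_{-s},\,s\ge k\}$. Since $\mu(h)=0$ and $X$ mixes exponentially fast, $L(u)$ is the sum over $k\ge0$ of the martingale differences $\E(L(u)|\F_k)-\E(L(u)|\F_{k+1})$, and the $k$-th one is bounded by $K\sum_{s\le k}e^{-c(k-s)}|u_s|$. By Young's inequality the squares of these bounds sum to at most $K|u|_H^2$. The Azuma--Hoeffding inequality gives the bound on $\Xi$, and hence $\E|L(u)|^m\le(K\sqrt m\,|u|_H)^m$. Both bounds extend to all of $H$. The power series $\sum_mL(u)^m/m!$, with values in $L^1(\P)$, thus has infinite radius of convergence.
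\end{proof}

Cut the past into the blocks $kq\le s<(k+1)q$, $k\ge0$, and let $\B_0=\Real^q$ with a norm $\|\cdot\|_0$. Put $\omega_k=\log^{2/3}(k+3)$. Let $\B$ be the separable Banach space of sequences $w=(w_k)_{k\ge0}$ in $\B_0$ with $\|w_k\|_0/\omega_k\to0$, normed by $\|w\|=\sup_k\|w_k\|_0/\omega_k$. Cutting into blocks embeds $H$ densely in $\B$. It turns $(h(X_{-s}))_{s\ge0}$ into a random element $\hh\in\B$ with $\|\hh\|\le K$. It also turns $(\xi_{-s})_{s\ge0}$, whose blocks are almost surely $O(\sqrt{\log k})$, into a Gaussian element $\xi\in\B$ with Cameron--Martin space $H$.

Besides the Cameron--Martin formula, we use the following standard facts \cite{Bo}.
\begin{itemize}
\item Closed balls of $H$ are compact in $\B$, and $\eps\xi$ satisfies the large deviation principle with speed $\sigma^2$ and rate $\frac12|w|_H^2$ (infinite off $H$).
\item $\E e^{c\|\xi\|^2}<\infty$ for some $c>0$ (Fernique's theorem).
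\item $\xi=\sum_j\langle e_j,\xi\rangle e_j$ almost surely in $\B$, for any orthonormal basis $(e_j)$ of $H$.
\item A bounded symmetric bilinear form on $\B$ restricts to a trace class operator on $H$.
\end{itemize}

\begin{lem}\label{lemPhi}
There is a $C^3$ map $\Phi:\B\times\Real\to\simplex$, with derivatives up to order three bounded on bounded sets, such that $\Phi(u,0)=\Phi(u)$ for $u\in H$ and
\begin{equation}\label{rep}
\pi^\sigma=\Phi(\eps\xi+\eps^2\hh,\eps^2)\quad\text{a.s.}
\end{equation}
For $u\in H$ and $f\in\Real^d$, with absolute convergence,
\begin{equation}\label{dt}
\partial_tf^*\Phi(u,0)=-\frac12\sum_{s\ge0}\Cov_u\big(f(X_0),h^2(X_{-s})\big).
\end{equation}
\end{lem}

\begin{proof}
For $y\in\B_0$ let $\ell(y)=\sum_{s<q}y_sh(X_{-s})$ and
\begin{equation}\label{M}
M_{ij}(y,t)=\E\Big[\mathbf 1_{\{X_0=a_i\}}\exp\Big(\ell(y)-\frac t2\sum_{s<q}h^2(X_{-s})\Big)\,\Big|\,X_{-q}=a_j\Big].
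\end{equation}
Write $\partial^m$ for the $m$-th derivative in both arguments. Since $\Lambda^q$ is positive, for bounded $t$, all $i,i',j$ and $m\le4$,
\begin{equation}\label{block}
0<M_{ij}\le\gamma M_{i'j},\qquad\|\partial^mM_{ij}\|\le\gamma M_{ij},\qquad\text{where }\gamma=\gamma(y)=e^{K(1+\|y\|_0)} .
\end{equation}
Set $M_k=M(w_k,t)$, $\rho^n=M_0\cdots M_{n-1}\mu$ and $\Phi^n=\rho^n/|\rho^n|$. Restrict $(w,t)$ to a ball, on which the constants may now depend. Since $\omega_k=o(\log k)$, both $\gamma_k=\gamma(w_k)$ and $\omega_k$ are at most $K(k+1)^{1/4}$.

By Birkhoff's theorem \cite{Bi}, a positive matrix whose image has diameter $\Delta$ in Hilbert's projective metric contracts this metric by the factor $\tanh(\Delta/4)$. For $M_k$ we have $\Delta\le2\log\gamma_k$, so the factor is at most $1-1/\gamma_k$. Hence the normalized vectors $M_0\cdots M_{n-1}x$, with $x\ge0$ and $x\ne0$, form a set of $\ell_1$ diameter at most
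\begin{equation}\label{diam}
K\log\gamma_{n-1}\prod_{k<n-1}(1-1/\gamma_k)\le Ke^{-\sqrt n}.
\end{equation}
In particular $\Psi^n=\Phi^{n+1}-\Phi^n$ satisfies $|\Psi^n|\le Ke^{-\sqrt n}$.

By Leibniz's rule and \eqref{block}, $\|\partial^m\rho_i^n\|\le(n\max_{k<n}\gamma_k\omega_k)^m\rho_i^n$. It follows that $\|\partial^m\Phi^n\|\le Kn^{2m}$ for $m\le4$. Taylor's formula along lines and polarization give, for $m\le3$ and $0<\theta\le1$,
$$
\|\partial^m\Psi^n\|\le K\big(\theta^{-m}\sup|\Psi^n|+\theta^{4-m}\sup\|\partial^4\Psi^n\|\big),
$$
where the suprema are over a ball of radius larger by one. With $\theta=n^{-10}$ the right hand side is summable in $n$. So $\Phi^n$ converges in $C^3$ on every ball, and we call the limit $\Phi$.

By Bayes' formula, $\Phi^n(\eps\xi+\eps^2\hh,\eps^2)$ is the conditional law of $X_0$ given the most recent $n$ blocks of observations. Martingale convergence gives \eqref{rep}. Let $u^n$ be the truncation of $u\in H$ to $n$ blocks. Then $\Phi^n(u,0)=\Phi(u^n)\to\Phi(u)$. Likewise, $\partial_tf^*\Phi^n(u,0)$ is the right hand side of \eqref{dt} with $u^n$ in place of $u$ and with $s<nq$. For $k\le n$, the $\P_{u^n}$-conditional law of $X_0$ given $(X_{-s})_{s\ge kq}$ is a normalized column of $M_0\cdots M_{k-1}$. By \eqref{diam}, the covariances in block $k$ are at most $Ke^{-\sqrt k}$ in absolute value, uniformly in $n$. Dominated convergence gives \eqref{dt}.
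\end{proof}

The triple $(\eps\xi,\eps^2\hh,\eps^2)$ is within $K\eps^2$ of $(\eps\xi,0,0)$, so the two satisfy the same large deviation principle. By \eqref{rep}, the contraction principle \cite{DZ} gives the first claim of the theorem.

Assume now that $\mu_1$ is the only largest atom. Then $\phi_i(0)<0$, so $V>0$. Choose $i$ with $h_i\ne h_1$. For $u=(x,0,0,\dots)$ we have $\Phi_i(u)/\Phi_1(u)=e^{x(h_i-h_1)}\mu_i/\mu_1$, so $V<\infty$. The infimum is attained because balls of $H$ are compact in $\B$ and $\phi_i$ is continuous on $\B$. Since
\begin{equation}\label{gain}
\cP^\infty-\cP^\sigma=\E\max_{i\ne1}\pi^\sigma(f_i)^+\le\P\big(\max_{i\ne1}\pi^\sigma(f_i)\ge0\big),
\end{equation}
the large deviation upper bound proves the upper bound in \eqref{rate}.

For the lower bound, take an extremal pair $(i,u)$ and put $r_0=|u|_H=\sqrt{2V}$ and $\hat L=L(u)/r_0$. The function $F(x)=\E f_i(X_0)e^{x\hat L}$ is entire and $F(0)<0$. It therefore has a zero of some finite order $m\ge1$ at $r_0$. The statistic
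$$
T=\frac1{\sigma r_0}\sum_{s\ge0}u_sY^\sigma_{-s}
$$
is the sum of $\eps\hat L$ and a standard Gaussian variable independent of $X$. Consider the estimate that equals $a_i$ if $T-\sigma r_0\in[z_1,z_2]$ and $a_1$ otherwise. With $g$ the standard Gaussian density, its error probability is $\cP^\infty$ minus
$$
\int_{z_1}^{z_2}g(\sigma r_0+z)\,\E\Big[f_i(X_0)\,e^{r_0\hat L}\,e^{z\eps\hat L-\eps^2\hat L^2/2}\Big]dz .
$$
Recall that $e^{zx-x^2/2}=\sum_j\mathrm{He}_j(z)x^j/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. By Taylor's formula and Lemma \ref{lemL}, the expectation equals
$$
\eps^mF^{(m)}(r_0)\,\mathrm{He}_m(z)/m!+O(\eps^{m+1}),
$$
uniformly for bounded $z$. The polynomial $\mathrm{He}_m$ has $m$ simple real zeros, so we can choose $z_1<z_2$ with $F^{(m)}(r_0)\mathrm{He}_m>0$ on $[z_1,z_2]$. For large $\sigma$ this gives
\begin{equation}\label{lower}
\cP^\infty-\cP^\sigma\ge c\,\sigma^{-m}\exp\big(-V\sigma^2-r_0z_2\sigma\big),
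\end{equation}
which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm4}}\label{s34}
If $(i,u)$ is not transversal, then $F'(r_0)=\Xi(u)\langle\nabla\phi_i(u),u\rangle/r_0=0$, so $m\ge2$ in the preceding argument. Then $\mathrm{He}_m$ has a negative simple zero, and we can take $z_2<0$ in \eqref{lower}. This proves (c). At any extremal pair
\begin{equation}\label{grad}
\nabla\phi_i(u)_s=\E_u\big[f_i(X_0)h(X_{-s})\big].
\end{equation}
At $s=0$ this equals $\Phi_1(u)(h_i-h_1)$, which proves the last assertion of the theorem.

Now fix a transversal pair $(i,u)$. Write $\phi(w,t)=f_i^*\Phi(w,t)$, and let $\phi'$ and $\phi''$ be its derivatives in $w$ at $t=0$. Since $\phi(u)=0$ and $\phi'(u)$ vanishes on $u^\perp$, differentiating $\Xi\phi=\E f_i(X_0)e^{L}$ twice shows that $A=\beta\Pi\nabla^2\phi(u)\Pi$. By Lemma \ref{lemPhi}, the operators $\nabla^2\phi(u)$ and $A$ are of trace class. The point $u$ minimizes the norm on the hypersurface $\{\phi=0\}$, so the second order Lagrange condition gives $A\le\Id$. Let $\cN=\ker(\Id-A)\subset u^\perp$ and $n=\dim\cN<\infty$.

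\begin{lem}\label{lemloc}
There is a real analytic function $S$ near $0\in\cN$, with $0\le S(x)\le K|x|_H^3$, and there are arbitrarily small open neighborhoods $O$ of $u$ in $\B$, such that
$$
\E\big[\pi^\sigma(f_i)^+;\,\eps\xi\in O\big]\asymp\sigma^{n-3}e^{-V\sigma^2}\int_{|x|_H\le\eta'}e^{-\sigma^2S(x)}dx
$$
for some $\eta'=\eta'(O)>0$. If $n=0$ and $O$ is a sufficiently small ball centered at $u$, then the left hand side is equivalent to $C_{i,u}\sigma^{-3}e^{-V\sigma^2}$, and $O$ contains no other $\tilde u$ with $(i,\tilde u)$ extremal.
\end{lem}

\begin{proof}
\emph{Step 1: reduction to $\cN$.} Let $\Pi'$ be the orthogonal projection on $\cN^\perp$. For small $x\in\cN$ consider the system
\begin{equation}\label{sys}
v_x=\beta_x\Pi'\nabla\phi(x+v_x),\qquad\phi(x+v_x)=0,\qquad(v_x,\beta_x)\in\cN^\perp\times\Real .
\end{equation}
It is solved by $(u,\beta)$ at $x=0$, where its linearization is
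$$
\dot v=\dot\beta u/\beta+\beta\Pi'\nabla^2\phi(u)(\dot x+\dot v),\qquad\langle u,\dot v\rangle=0 .
$$
Applying $\Pi$ gives $\dot v=\Pi'A(\dot x+\dot v)=A\dot v$, and hence $\dot v=0$. If $\dot x=0$, then $\dot\beta=0$ too. So the derivative of the system in $(v,\beta)$ is injective. Being a compact perturbation of the identity, it is invertible. By the analytic implicit function theorem, \eqref{sys} has a locally unique solution, which is analytic in $x$. The same computation shows that $u_x:=x+v_x=u+x+O(|x|_H^2)$.

Put $S(x)=\frac12|u_x|_H^2-V$. Since $\phi(u_x)=0$, we have $S\ge0$. The function $\frac12|\cdot|_H^2-\beta\phi$ has zero gradient at $u$, and its Hessian form there vanishes on $\cN$. Hence $S(x)\le K|x|_H^3$.

Suppose $n=0$, and let extremal pairs $(i,\tilde u)$ converge to $(i,u)$ in $\B$. As their $H$ norms are equal, they converge weakly, hence strongly, in $H$. Their multipliers converge to $\beta$, so eventually $\tilde u=u$ by local uniqueness in \eqref{sys}.

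\emph{Step 2: change of measure.} The functional $\langle u,\cdot\rangle=\beta\phi'(u)$ is continuous on $\B$, so $\Pi$ extends to a bounded operator on $\B$. For $e\in\cN$ we have $\langle e,\cdot\rangle=\beta\phi''(u)(e,\Pi\,\cdot)$, so the same is true of $\Pi'$. Also $\langle v_x,\cdot\rangle=\beta_x\phi'(u_x)\Pi'$. Therefore
$$
\Pi_xw=\Pi'w-\langle v_x,w\rangle v_x/|v_x|_H^2
$$
defines bounded operators on $\B$ that are Lipschitz in $x$. Given a small $\eta>0$, choose $\eta'\le\eta$ with $\|v_x-u\|\le\eta/2$ for $|x|_H\le\eta'$, and set
$$
O=\{w\in\B:\ |w-\Pi'w|_H<\eta',\ \|\Pi'w-u\|<\eta\}.
$$
In the rest of the proof $K$ does not depend on $\eta$ or $x$.

The vector $\xi'=\Pi'\xi$ is independent of the standard Gaussian vector $\xi-\xi'$ in $\cN$. Condition on $\eps(\xi-\xi')=x$ and shift $\xi'$ by $\sigma v_x$. The Cameron--Martin formula produces the weight $\exp(-\sigma^2|v_x|_H^2/2-z)$, where $z=\sigma\langle v_x,\xi'\rangle$. We have
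$$
\xi'=\zeta_x+\eps z\,v_x/|v_x|_H^2,\qquad\zeta_x=\Pi_x\xi .
$$
The variable $z$ is centered Gaussian with variance $\sigma^2|v_x|_H^2$, and is independent of $(\zeta_x,X)$.

After the shift, the event $\{\eps\xi\in O\}$ becomes $\{\|v_x-u+\eps\xi'\|<\eta\}$, and on it $\eps\|\xi'\|\le2\eta$. There, Taylor's formula and \eqref{sys} give
\begin{equation}\label{taylor}
\sigma^2\beta_x\,\phi(u_x+\eps\xi'+\eps^2\hh,\eps^2)=z+Q_x+b_x+R,
\end{equation}
where
$$
Q_x=\tfrac12\beta_x\phi''(u_x)(\zeta_x,\zeta_x),\qquad b_x=\beta_x\big(\phi'(u_x)\hh+\partial_t\phi(u_x,0)\big),\qquad |b_x|\le K .
$$
The Taylor remainder is at most $K\eps(1+\|\xi'\|^3)$. Replacing $\xi'$ by $\zeta_x$ in the quadratic term costs at most $K\eps\|\xi'\|\,|z|$. Moreover $\|\xi'\|^2\le\|\xi'\|(\|\zeta_x\|+K\eps|z|)$, which implies $\|\xi'\|^2\le\|\zeta_x\|^2+K|z|$. Thus
\begin{equation}\label{R}
|R|\le K\eps(1+\|\xi'\|)\big(1+|z|+\|\zeta_x\|^2\big).
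\end{equation}
Combining \eqref{rep} and \eqref{taylor}, and writing out the densities of $x$ and $z$, we obtain
\begin{equation}\label{exact}
\E\big[\pi^\sigma(f_i)^+;\,\eps\xi\in O\big]=\frac{\sigma^{n-3}e^{-V\sigma^2}}{(2\pi)^{(n+1)/2}}\int_{|x|_H<\eta'}\frac{e^{-\sigma^2S(x)}}{\beta_x|v_x|_H}\,J_\sigma(x)\,dx,
\end{equation}
where
$$
J_\sigma(x)=\E\int_\Real e^{-z}(z+Q_x+b_x+R)^+\chi\,dz,\qquad
\chi=e^{-\eps^2z^2/(2|v_x|_H^2)}\mathbf 1_{\{\|v_x-u+\eps\xi'\|<\eta\}} .
$$

\emph{Step 3: $J_\sigma\asymp1$ uniformly in $x$.} For bounded $z$ and $\|\zeta_x\|$, we have $R\to0$ and $\chi\to1$ uniformly. Restricting $\xi$ to a fixed ball, and $z$ to a unit interval far enough to the right, gives $J_\sigma(x)\ge c$ for large $\sigma$.

For the upper bound let $\eps\le\eta$. We have $|Q_x-Q_0|\le K\eta\|\xi\|^2$. By \eqref{R}, the integrand of $J_\sigma(x)$ is at most
\begin{equation}\label{dom}
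e^{-z}(z+\theta|z|+N)^+,\qquad\text{where }\theta=K\eta,\quad N=K+Q_0^++\theta\|\xi\|^2 .
\end{equation}
If $\theta\le1/2$, the integral of \eqref{dom} in $z$ is at most $Ke^{N/(1-\theta)}$. Expanding $\xi$ in an eigenbasis of $A$ gives $Q_0=\frac12\sum_j\alpha_j\langle e_j,\xi\rangle^2$, where $\alpha_j$ runs over the eigenvalues of $A$ other than $1$. Since $\sum_j|\alpha_j|<\infty$ and $\sup_j\alpha_j<1$, we have $\E e^{pQ_0}<\infty$ for some $p>1$. By H\"older's inequality and Fernique's theorem, $\E e^{N/(1-\theta)}<\infty$ when $\eta$ is small. This proves the first claim of the lemma.

\emph{Step 4: the constant.} Let $n=0$, so that there is no integration over $x$ in \eqref{exact}. Since $\int e^{-z}(z+y)^+dz=e^y$, dominated convergence and the independence of $\xi$ and $X$ give
$$
J_\sigma(0)\to\E e^{Q_0}\,\E e^{b_0}=\det(\Id-A)^{-1/2}\,\E e^{b_0}.
$$
The truncations of $\hh$ converge to $\hh$ in $\B$, because $\omega_k\to\infty$. Hence $\beta\phi'(u)\hh=L(u)$ almost surely. By \eqref{dt} and $\E_uf_i(X_0)=0$, we have $\beta\partial_t\phi(u,0)=-\frac12\sum_s\cK(s,s)$. Substituting in \eqref{exact} gives \eqref{C}.
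\end{proof}

Assume now that all extremal pairs are transversal. For each $i\ne1$, the set of $u$ with $(i,u)$ extremal is compact in $\B$, and possibly empty. Let $O_i$ be any open set containing it. The large deviation upper bound for $(\eps\xi,\eps^2\hh,\eps^2)$ gives, for large $\sigma$,
\begin{equation}\label{out}
\P\big(\pi^\sigma(f_i)\ge0,\ \eps\xi\notin O_i\big)\le e^{-(V+c)\sigma^2}.
\end{equation}
Indeed, on the corresponding closed set the infimum of the good rate function is either infinite or attained, and it cannot be attained with a value at most $V$.

In case (a), the extremal pairs are isolated by Lemma \ref{lemloc}, and hence finite in number. Surround the distinct minimizers by small disjoint balls. By \eqref{out}, only the events that $\eps\xi$ lies in one of these balls contribute to the expectation in \eqref{gain}. On the ball around $u$ and for large $\sigma$, we have $\pi^\sigma(f_j)<0$ unless $(j,u)$ is extremal. If there is only one such index, the lemma gives the contribution of the ball. If there are several, the quantities $z$, $\zeta_0$ and $\chi$ are the same for all of them, and the maximum is dominated by the sum of the bounds \eqref{dom}. The contribution of the ball, multiplied by $\sigma^3e^{V\sigma^2}$, then converges to
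$$
\frac1{\sqrt{4\pi V}}\,\E\int_\Real e^{-z}\max_j\frac{\big(z+Q_0^{(j)}+b_0^{(j)}\big)^+}{\beta^{(j)}}\,dz\in(0,\infty),
$$
where the superscript refers to the pair $(j,u)$. This proves (a).

For (b) we use a consequence of resolution of singularities (see \cite{AGV} and \cite[Corollary 2.6 and Theorem 2.10]{Lin}). If $S\ge0$ is real analytic near a closed ball in $\Real^n$ and vanishes at its center, then the integral of $e^{-tS}$ over the ball is $\asymp t^{-\alpha}(\log t)^m$ as $t\to\infty$, for a rational $\alpha\ge0$ and an integer $m\ge0$.

Cover the extremal pairs by finitely many neighborhoods from Lemma \ref{lemloc}, including one that belongs to a degenerate pair. By \eqref{gain} and \eqref{out}, $\cP^\infty-\cP^\sigma$ has the order of the largest of the corresponding expectations. Each of them has order $\sigma^\kappa(\log\sigma)^me^{-V\sigma^2}$ with a rational $\kappa$. For the degenerate pair, the bound $S(x)\le K|x|_H^3$ makes the integral at least $c\sigma^{-2n/3}$. Its exponent is therefore at least $-3+n/3>-3$. \qed

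\section{Proofs in continuous time}\label{sec4}

\subsection{Proof of Theorem \ref{thm5}}
Sections \ref{s33} and \ref{s34} use discreteness of time in four places: Lemma \ref{lemL}, the construction of $\B$ and $M$, the estimates \eqref{block}, and the two arguments involving the coordinate $s=0$. We treat these in turn. The other steps are unchanged once sums over $s$ are read as integrals, with $T$ the Wiener integral of $u/(\sigma r_0)$ against $s\mapsto Y_0^\sigma-Y^\sigma_{-s}$.

In Lemma \ref{lemL}, the $k$-th martingale difference is bounded by $K\int_0^{k+1}e^{-c(k-s)}|u_s|\,ds$. The squares of these numbers again sum to at most $K|u|_H^2$.

To construct $\B$, take $q=1$ and $\B_0=\{y\in C[0,1]:y(0)=0\}$ with the supremum norm. A function $u$ on $\Real_+$ is identified with the sequence of blocks $s\mapsto\int_k^{k+s}u$. This embeds $H$ densely in $\B$ and defines $\hh$. The blocks of $\xi$ are the independent Brownian motions $s\mapsto B_{-k}-B_{-k-s}$, so $\xi$ is a Gaussian element of $\B$ with Cameron--Martin space $H$. In \eqref{M} take $\ell(y)=\int_0^1h(X_{-s})\,dy(s)$. This is a finite sum over the intervals on which $X$ is constant, so it is defined for every $y\in\B_0$. The role of Bayes' formula is played by the Kallianpur--Striebel formula \cite{LS}.

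We now verify \eqref{block}. For $0<\theta\le1$, let $N_\theta$ be one plus the number of jumps of $X$ in $[-\theta,0]$. With $K_1=2\max_i|h_i|$ we have
$$
\Big|\int_0^\theta h(X_{-s})\,dy(s)\Big|\le K_1\|y\|_0N_\theta .
$$
Let $\bar\lambda=\max_i|\lambda_{ii}|$. Comparison with a Poisson process and irreducibility give, for $x\ge0$ and all $i,j$,
\begin{equation}\label{jumps}
\begin{gathered}
\E\big(e^{xN_\theta}\,\big|\,X_{-\theta}=a_j\big)\le\exp\big(x+\bar\lambda\theta e^x\big),\\
\P\big(X_0=a_i,\ N_\theta\le d\,\big|\,X_{-\theta}=a_j\big)\ge c\,\theta^{d-1}.
\end{gathered}
\end{equation}
Choose $\theta=e^{-K_1\|y\|_0}$. By the Markov property $M=M'M''$, where $M'$ is the matrix \eqref{M} for the interval $[-\theta,0]$ and $M''$ is nonnegative. By \eqref{jumps}, all entries of $M'$ lie between $e^{-K(1+\|y\|_0)}$ and $e^{K(1+\|y\|_0)}$. Since $M_{ij}/M_{i'j}\le\max_lM'_{il}/M'_{i'l}$, the first estimate in \eqref{block} follows.

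For the second estimate, let $\hat\P$ be the probability measure obtained by normalizing the weight in \eqref{M}. Then $\|\partial^mM_{ij}\|\le KM_{ij}\,\hat\E N_1^m$. Applying \eqref{jumps} with $\theta=1$ gives $M_{ij}\ge e^{-K(1+\|y\|_0)}$ and
$$
x_0:=\log\hat\E e^{N_1}\le K(1+\|y\|_0)+\bar\lambda e^{1+K_1\|y\|_0}\le e^{K(1+\|y\|_0)} .
$$
Since $\hat\P(N_1>x_0+x)\le e^{-x}$, we get $\hat\E N_1^m\le K(1+x_0)^m$ for $m\le4$. This proves \eqref{block}.

Finally, let $u=(x/\theta)\mathbf 1_{[0,\theta]}$ and $\theta\to0$. Then $L(u)\to xh(X_0)$ almost surely and boundedly, so $\Phi_i(u)/\Phi_1(u)\to e^{x(h_i-h_1)}\mu_i/\mu_1$, and $V<\infty$ as before. The function \eqref{grad} is continuous in $s$, because $X$ has no fixed jump times. If $h_i\ne h_1$, it is nonzero at $s=0$, and hence it is a nonzero element of $L^2(\Real_+)$. \qed

\begin{thebibliography}{99}

\bibitem{AGV} V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko, \emph{Singularities of Differentiable Maps}, Vol.~II, Birkh\"auser, 1988.

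\bibitem{AZ} R. Atar, O. Zeitouni, Lyapunov exponents for finite state nonlinear filtering, \emph{SIAM J. Control Optim.} 35 (1997), 36--55.

\bibitem{Bi} G. Birkhoff, Extensions of Jentzsch's theorem, \emph{Trans. Amer. Math. Soc.} 85 (1957), 219--227.

\bibitem{Bo} V. I. Bogachev, \emph{Gaussian Measures}, Amer. Math. Soc., 1998.

\bibitem{Ch} P. Chigansky, On filtering of Markov chains in strong noise, \emph{IEEE Trans. Inform. Theory} 52 (2006), 4267--4272; arXiv:math/0508446.

\bibitem{Ch2} P. Chigansky, An ergodic theorem for filtering with applications to stability, arXiv:math/0404515.

\bibitem{Cl} J. M. C. Clark, The design of robust approximations to the stochastic differential equations of nonlinear filtering, in \emph{Communication Systems and Random Process Theory}, Sijthoff and Noordhoff, 1978, 721--734.

\bibitem{DZ} A. Dembo, O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

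\bibitem{ER} R. S. Ellis, J. S. Rosen, Asymptotic analysis of Gaussian integrals, I, \emph{Trans. Amer. Math. Soc.} 273 (1982), 447--481; II, \emph{Comm. Math. Phys.} 82 (1981), 153--181.

\bibitem{Fa} V. R. Fatalov, The Laplace method for Gaussian measures and integrals in Banach spaces, \emph{Probl. Inf. Transm.} 49 (2013), 354--374.

\bibitem{Gol} G. K. Golubev, On filtering for a hidden Markov chain under square performance criterion, \emph{Probl. Inf. Transm.} 36 (2000), 213--219.

\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} 51 (2005), 1261--1282.

\bibitem{Hu} P. J. Huber, \emph{Robust Statistics}, Wiley, 1981, Chapter 4.

\bibitem{KZ} R. Khasminskii, O. Zeitouni, Asymptotic filtering for finite state Markov chains, \emph{Stochastic Process. Appl.} 63 (1996), 1--10.

\bibitem{Lin} S. Lin, Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals, \emph{J. Algebr. Stat.} 8 (2017); arXiv:1003.5338.

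\bibitem{LS} R. S. Liptser, A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed., Springer, 2001.

\bibitem{OW} E. Ordentlich, T. Weissman, On the optimality of symbol-by-symbol filtering and denoising, \emph{IEEE Trans. Inform. Theory} 52 (2006), 19--40.

\bibitem{PF} V. I. Piterbarg, V. R. Fatalov, The Laplace method for probability measures in Banach spaces, \emph{Russian Math. Surveys} 50 (1995), 1151--1239.

\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge Univ. Press, 1998, Chapter 7.

\bibitem{W} W. M. Wonham, Some applications of stochastic differential equations to optimal nonlinear filtering, \emph{SIAM J. Control} 2 (1965), 347--369.

\end{thebibliography}

\end{document}
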